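\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{algorithm, algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Rloc}{R_T^{\mathrm{local}}}
\newcommand{\Rnet}{R_T^{\mathrm{net}}}
\newcommand{\Ladder}{\textsc{Ladder}}
\newcommand{\Ratio}{\textsc{Ratio}}

\title{The Price of Local Regret in Decentralized\\ Parameter-Free Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
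A decentralized online learner can be judged by the losses its agents incur (local regret) or by the quality of their decisions for the whole network (network regret).
Decentralized coin-betting has single-agent local regret on every topology, and Ortega and Jafarkhani conjectured that a constant number of gossip steps per round also makes its network regret sublinear.
We determine, up to constant factors, all pairs of comparator-dependent bounds on the two regrets that can hold together, for long horizons and on networks such as paths, cycles and grids.
For each local bound, one explicit sum gives the unavoidable extra network regret.
The conjecture is false, and the obstruction applies to every algorithm: once the network delay $\tau$ exceeds a universal constant, the local guarantee of coin-betting forces network regret exponential in the horizon.
If the comparator lies in a known ball, optimal local regret costs only a factor $\sqrt{\ln\tau}$ in network regret, and this factor is necessary.
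On the ball, a tuning-free gossip rule attains the optimal trade-off over unknown time-varying networks.
\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{nline} convex optimization asks a learner to commit to a decision $x_t$ before it sees a convex loss $l_t$.
Its \textbf{regret} against a comparator $u$ is $\sum_{t=1}^T (l_t(x_t)-l_t(u))$.
Throughout this paper, the losses are $1$-Lipschitz on a real Hilbert space $\Hil\neq\{0\}$.

\subsubsection*{Parameter-free learning}
When $\norm{u}$ is unknown, a regret guarantee is a function of $r=\norm{u}$, which we call a \textbf{profile}.
Gradient descent with step size $1/\sqrt T$ has profile $\sqrt T(1+r^2)$.
Parameter-free methods~\cite{mo14,op16} are nearly linear in $r$.
For $a\ge 24$ and an endowment $\epsilon>0$, let
\begin{equation}\label{eq:phia}
\phi_a(r)=\epsilon+r\sqrt{aT\ln(1+T^2r^2/\epsilon^2)}.
\end{equation}
The Krichevsky--Trofimov (KT) coin bettor has regret at most $\phi_{24}(\norm u)$ for all $u$~\cite[Corollary 5]{op16}.

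\subsubsection*{The decentralized setting}
Now let $N$ agents on a graph play decisions $x_{n,t}$ and suffer private losses $l_{n,t}$, whose average is $l_t$.
There are two natural objectives, the \textbf{average local regret} and the \textbf{network regret}:
\begin{equation}
\Rloc(u)=\frac1N\sum_{n,t}\bigl(l_{n,t}(x_{n,t})-l_{n,t}(u)\bigr),\qquad
\Rnet(u)=\frac1N\sum_{n,t}\bigl(l_{t}(x_{n,t})-l_{t}(u)\bigr).
\end{equation}
The first measures what the agents pay. The second measures whether they have learned a common model.
Hsieh et al.~\cite{hsieh} make the same distinction, and Paternain et al.~\cite{paternain} bound the disagreement between agents, which links the two.

Most work concerns the second objective on a bounded domain~\cite{yan,hosseini}.
For a gossip matrix with spectral gap $1-\rho$, Wan et al.~\cite{wan} obtain regret $\tilde{\mathcal O}((1-\rho)^{-1/4}\sqrt T)$ at every agent and a nearly matching lower bound.
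Yang et al.~\cite{yang} extend this to compressed messages.
These methods freeze their decisions while messages travel, so their local regret also grows with the delay.
The comparator-adaptive bounds of van der Hoeven et al.~\cite{hoeven}, for one active agent per round, likewise carry the square root of a diameter.

\subsubsection*{The challenge of two regrets}
Ortega and Jafarkhani~\cite{oj} take the opposite route.
In their algorithm DECO, each agent bets on its own gradients immediately and then gossips its state.
Its local regret obeys the single-agent bound whatever the topology.
Their network regret bound adds a disagreement term, which they control with $\Theta(t)$ gossip steps in round $t$, and they conjecture that $\mathcal O(1)$ steps suffice.
This raises a question about all algorithms: \emph{given a bound on local regret, how small can network regret be?}
Pareto frontiers of regret have been studied for a single learner~\cite{cover,koolen}, but we know of no earlier lower bound that couples these two objectives.

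\subsubsection*{Contributions}
For a profile $\chi$ and a network delay of $\tau$ rounds, define the \textbf{reach} and the \textbf{price}
\begin{equation}\label{eq:price}
r_\chi(s)=\sup\bigl(\{0\}\cup\{r:\chi(r)\le sr\}\bigr),\qquad
P_\tau(\chi)=\Bigl(\tau T\sum_{s\in 2^{\mathbb Z},\ s\le T/2} r_\chi(s)^2\,e^{-s^2/(\tau T)}\Bigr)^{1/2}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item We show that, up to constant factors, the Pareto frontier of local and network profiles consists of the pairs $(\chi,\ \chi+P_\tau(\chi))$, where $\chi$ ranges over the profiles available to a single learner.
\item We disprove the conjecture of~\cite{oj}. With $a$ below a constant fraction of $\tau$, local profile $\phi_a$ forces network regret $\epsilon e^{\Omega(T/a)}$ on every algorithm. For DECO with the KT potential, a linear gossip schedule is necessary even with two agents.
\item On the unit ball, we show that the best network regret compatible with local regret $\mathcal O(\sqrt T)$ is $\Theta(\sqrt{\tau T\ln (e\tau)})$. A simple gossip rule with no parameters attains this with $\tau=1/(1-\rho)$.
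\end{itemize}

Section~\ref{sec:alg} presents the algorithms and summarizes the results.
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:analysis} contains the proofs.
Section~\ref{sec:op} discusses implementation, and Section~\ref{sec:concl} lists what remains open.

\section{The betting algorithms}\label{sec:alg}
As in coin-betting, we call the negative subgradient $c_{n,t}$ received by agent $n$ its \emph{coin}, and $\ip{c_{n,t}}{x_{n,t}}$ its \emph{reward}.

\subsection{High-level idea: disagreement earns wealth}
Suppose that each agent's wealth is at least a convex potential of its accumulated coins.
Averaging the agents' states preserves this property by Jensen's inequality, as observed in~\cite{oj}.
We use the slack in that inequality.
When the bets differ, averaging releases wealth in proportion to their squared distance.

Hence agents who disagree for long must become rich.
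Once rich, they can meet their local guarantee with bets that react more slowly to new coins, and therefore disagree less.
The lower bound runs this argument backwards: there are environments in which disagreement is the only source of expected wealth.

\subsection{Algorithm description}
\subsubsection*{General profiles}
Our first algorithm, \Ladder, takes a profile $\chi$ and the horizon $T$.
It assumes that the network can compute an exact average in $\tau$ rounds.
Time is cut into blocks of $\tau$ rounds.
Following the interleaving device of~\cite{wo}, one copy of the algorithm plays the odd blocks and an independent copy plays the even blocks.
While one copy plays, the network averages the coins and rewards of the other copy's last block.
We describe a single copy, which thus knows these averages before its next block starts.

The basic unit is the \textbf{game} in Algorithm~\ref{alg:game}.
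It has a betting rate $\lambda>0$, a target $w>0$ and a risk $\delta\in(0,1]$.
Its state $Z=(G,\theta)\in\Hil\times\mathbb R$ holds accumulated coins and a clock.
Its potential and betting function are
\begin{equation}\label{eq:U}
U(G,\theta)=w\ln\Bigl(1+\delta\exp\bigl(\sqrt{1+\lambda^2\norm G^2}-1-2\lambda^2\theta\bigr)\Bigr),\qquad h=\nabla_G U.
\end{equation}
In a \emph{local} game, each agent follows its own coins and is pulled gently back to the common state.
In a \emph{consensus} game, all agents place the same bet.

\begin{algorithm}[t]
\caption{Game$(\lambda,w,\delta)$, local (L) and consensus (C) variants}\label{alg:game}
\begin{algorithmic}[1]
\STATE Set the common state $Z=(0,0)$.
\WHILE{the average reward collected in this game is less than $w$}
\STATE Start a block. Each agent $n$ sets $Z_{n,0}=Z$.
\FOR{$k=1,\dots,\tau$, at each agent $n$}
\STATE Play $h(Z_{n,k-1})$ and receive the coin $c_{n,k}$.
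\STATE (L) Set $\hat Z_{n,k}=Z_{n,k-1}+(c_{n,k},1)$ and $Z_{n,k}=(1-\frac1\tau)\hat Z_{n,k}+\frac1\tau Z$. \quad (C) Set $Z_{n,k}=Z$.
\ENDFOR
\STATE Average the rewards of the block, and compute $b=\frac1N\sum_{n,k}c_{n,k}$.
\STATE (L) Replace $Z$ by $Z+\frac12(b,\tau)$. \quad (C) Replace $Z$ by $Z+(b,\tau^2)$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Games are grouped into stages.
A \textbf{stage} has a scale $s\in[\sqrt T/2,T/2]$ and a goal $v$. It is designed to earn $v$ before the average coin sum moves by more than $\mathcal O(s)$.
Let $\lambda_i=2^{-i}s/T$, let $I\ge0$ be the least index with $\lambda_Is\le1$, and put
\[
v'=\begin{cases} v, & s<\sqrt{\tau T},\\ v\,e^{-s^2/(\tau T)}, & s\ge\sqrt{\tau T}.\end{cases}
\]
The stage runs the following games in order.
\begin{enumerate}
\item For $i=0,\dots,I$, the local game $(\lambda_i,w_i,\delta_i)$, where $w_i=4^{i-I}v'$, $\delta_0=e^{-96s^2/T}$ and $\delta_i=1/8$ for $i\geq1$.
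\item If $s\ge\sqrt{\tau T}$, the consensus game $\bigl(s/(\tau T),\,v,\,v'/v\bigr)$.
\end{enumerate}
A stage with goal $0$ is complete at once.
\Ladder{} runs one stage for each $s\in2^{\mathbb Z}\cap[\sqrt T/2,T/2]$, in increasing order, with goal $1200\,s\,r_\chi(s)$.
After the last stage it plays $0$.

\subsubsection*{The unit ball}
Our second algorithm, \Ratio, needs neither the horizon nor any information about the network.
Like DECO-i~\cite{oj}, it gossips a coin sum $G$ and a wealth $Y$, but its bet \emph{divides} by the wealth.
Starting from $G_{n,0}=0$ and $Y_{n,0}=1$, it sets
\begin{equation}\label{eq:ratio}
\begin{gathered}
x_{n,t}=\frac{G_{n,t-1}}{Y_{n,t-1}},\qquad
\hat G_{n,t}=G_{n,t-1}+c_{n,t},\qquad
\hat Y_{n,t}=Y_{n,t-1}+\ip{c_{n,t}}{x_{n,t}}+\frac1{Y_{n,t-1}},\\
(G_{n,t},Y_{n,t})=\sum_{m}(W_t)_{nm}\,(\hat G_{m,t},\hat Y_{m,t}),
\end{gathered}
\end{equation}
where $W_t$ is the doubly stochastic gossip matrix of round $t$.
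The bet resembles the minimax single-agent strategy for the ball~\cite{abrt}, with wealth in place of a prescribed normalization.

\subsection{Summary of main results}
\subsubsection{One formula describes the frontier}
Theorem~\ref{thm:lower} shows that every algorithm pays the price~\eqref{eq:price}, even with unlimited messages.
Theorem~\ref{thm:upper} shows that \Ladder{} pays no more.
Together they give the characterization in Theorem~\ref{thm:frontier}.

\subsubsection{Topology-free local regret conflicts with comparator adaptivity}
Table~\ref{tab} evaluates the price.
For a local bound that does not depend on $\tau$, the price grows as the bound approaches that of coin-betting.
For the family $\phi_a$, it jumps from constant to exponential in $T$ when $a$ falls below the order of $\tau$.

\subsubsection{Plain gossip suffices on the ball}
Theorem~\ref{thm:ratio} gives \Ratio{} local regret $2\sqrt T$ and network regret $\mathcal O(\sqrt{\tau T\ln(e\tau)})$, with $\tau=1/(1-\rho)$.
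The usual bound for decentralized gradient descent, at a step size giving the same order of local regret, is $\mathcal O(\tau\sqrt T)$.

\begin{table}[t]
\centering
\caption{The price of some local profiles, for large $\tau$ and for $T$ large in terms of $\tau$.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Local profile $\chi(r)$ & Price $P_\tau(\chi)$\\ \hline
$R$ for $r\le1$ and $\infty$ otherwise, $\sqrt T\le R\le\sqrt{\tau T}$ & $\Theta\bigl(\sqrt{\tau T\ln(e\tau T/R^2)}\bigr)$\\ \hline
$\sqrt T(1+r^p)$, $p>1$ & $\Theta\bigl(\tau^{p/(2p-2)}\sqrt T\bigr)$\\ \hline
$\sqrt T(1+r\ln^\alpha(e+r))$, $\alpha>1/2$ & $\sqrt T\exp\bigl(\Theta(\tau^{1/(2\alpha-1)})\bigr)$\\ \hline
$\phi_a$ with $a\ll\tau$ & $\epsilon\exp(\Theta(T/a))$\\ \hline
$\phi_a$ with $a\ge2\tau$ & $\mathcal O(\epsilon)$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries for the analysis}\label{sec:prelim}

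\subsection{Rewards and disagreement}
We use the feedback model of~\cite{oj}.
In round $t$, agent $n$ plays $x_{n,t}$, learns only one subgradient $-c_{n,t}\in\partial l_{n,t}(x_{n,t})$, and then communicates.
Algorithms are deterministic, except in Remark~\ref{rem:robust}.
A bar denotes an average over the agents. Define
\[
\bar C=\sum_t\bar c_t,\qquad \Rew=\frac1N\sum_{n,t}\ip{c_{n,t}}{x_{n,t}},\qquad
d_t=\frac1{N^2}\sum_{m,n}\norm{x_{m,t}-x_{n,t}},\qquad \Dis=\sum_td_t.
\]
Convexity and the Lipschitz property give the two inequalities on which the analysis in~\cite{oj} rests:
\begin{equation}\label{eq:decomp}
\Rloc(u)\le\ip u{\bar C}-\Rew,\qquad \Rnet(u)\le\Rloc(u)+\Dis.
\end{equation}
The first is an equality for linear losses.

\subsection{Regret profiles}
Let $S_m$ denote a sum of $m$ independent uniform signs.

\begin{definition}[Profile]
A \emph{profile} is a nondecreasing function $\chi:[0,\infty)\to[0,\infty]$ with $\chi(0)<\infty$.
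Its conjugate is $\chi^*(y)=\sup_{r\ge0}(ry-\chi(r))$.
It is \emph{admissible} if $\E\,\chi^*(|S_T|)\le0$.
An algorithm \emph{has profiles} $(\phi,\psi)$ if $\Rloc(u)\le\phi(\norm u)$ and $\Rnet(u)\le\psi(\norm u)$ for all $u$ and all losses.
\end{definition}

Admissibility is Cover's condition~\cite{cover}.
A single learner with regret at most $\chi(\norm u)$ has reward at least $\chi^*(|S_T|)$ on fair coins, and its expected reward is zero.
So every single-agent profile, including $\phi_a$, is admissible.
Increasing a profile preserves admissibility and can only decrease its reach and price.
Also, $r_{K\chi}(s)=r_\chi(s/K)$.

We need two standard estimates.

\begin{lemma}[Random signs]\label{lem:signs}
We have $\E|S_m|\ge\sqrt m/2$, and $\Pr(|S_m|\ge y)\ge e^{-3-24y^2/m}$ for $0<y\le m$.
\end{lemma}
\begin{proof}
Since $\E S_k^2=k$ and $\E S_k^4\le3k^2$, H\"older's inequality gives $\E|S_k|\ge\sqrt{k/3}$.
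The Paley--Zygmund inequality and symmetry give $\Pr(S_k\ge\sqrt k/2)\ge3/32>e^{-3}$.
Let $p=\lceil8y^2/m\rceil$.
If $p\le m$, split the signs into $p$ groups of size at least $m/(2p)$.
With probability at least $e^{-3p}$, every group sums to at least $\frac12\sqrt{m/(2p)}$, and then $S_m\ge\sqrt{pm/8}\ge y$.
If $p>m$, use $\Pr(S_m=m)=2^{-m}\ge e^{-3p}$.
\end{proof}

We always have $\chi^*\ge-\chi(0)$. If $r_\chi(s)>0$, then also $\chi^*(y)\ge s\,r_\chi(s)$ for $y\ge2s$.
Hence, for any random variable $X\ge0$,
\begin{equation}\label{eq:tail}
\E\,\chi^*(X)\ge s\,r_\chi(s)\Pr(X\ge2s)-\chi(0).
\end{equation}
By Lemma~\ref{lem:signs} and~\eqref{eq:tail}, every admissible profile satisfies
\begin{equation}\label{eq:adm}
\chi(r)\ge r\sqrt T/2\quad(r\ge0),\qquad s\,r_\chi(s)\le\chi(0)\,e^{3+96s^2/T}\quad(0<s\le T/2).
\end{equation}

\subsection{Network delay}
\begin{definition}[Separation and averaging]
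Let $\tau$ be a positive integer.
A network is \emph{$\tau$-separated} if it has disjoint sets $A,B$ of at least $N/4$ agents each with the following property.
For every $t$, the decisions made in $B$ in rounds $t,\dots,t+\tau-1$ cannot depend on coins received in $A$ from round $t$ on.
A network is \emph{$\tau$-averaging} if all agents can learn the exact average of their values in $\tau$ rounds.
\end{definition}

Consider a fixed connected graph of diameter $\Delta$ with $q$ exchanges per round.
It is $\lceil2\Delta/q\rceil$-averaging, by summing along a breadth-first tree and broadcasting the result.
It is $\lceil\dist(A,B)/q\rceil$-separated for any two sets as above.
Paths, cycles, and grids and tori of fixed dimension contain such sets at distance $\Omega(\Delta)$.
On these graphs the two delays agree up to a constant factor.

\section{Analysis}\label{sec:analysis}

\subsection{Every algorithm pays the price}
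In this subsection, fix an algorithm with profiles $(\phi,\psi)$ and put $\chi=\min(\phi,\psi)$.
The algorithm may know $T$ and the network, and may send arbitrary messages.
We begin with a converse to~\eqref{eq:decomp}.

\begin{lemma}[Disagreement is charged]\label{lem:converse}
For every sequence of coins of norm at most $1/16$,
\[
\Rew\ge\chi^*(\norm{\bar C})\qquad\text{and}\qquad \Dis/16\le\psi(0)+\Rew.
\]
\end{lemma}
\begin{proof}
The coins determine the decisions.
The linear losses $-\ip{c_{n,t}}{\cdot}$ show that $\Rew\ge\phi^*(\norm{\bar C})$.
Now fix $u$ and consider instead
\[
l_{m,t}(x)=-\ip{c_{m,t}}x+\tfrac12\dist\bigl(x,[u,x_{m,t}]\bigr),
\]
where $[u,y]$ is a line segment.
These losses are convex and $1$-Lipschitz, and $-c_{m,t}$ is a subgradient at $x_{m,t}$.
They therefore produce the same run.

If $\norm{x-u}\ge\norm{y-u}$ and $z\in[u,y]$, then $\norm{y-z}=\norm{y-u}-\norm{z-u}\le\norm{x-z}$, and so $\norm{x-y}\le2\norm{x-z}$.
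Thus, for all $x$ and $y$,
\[
\dist(x,[u,y])+\dist(y,[u,x])\ge\tfrac12\norm{x-y}.
\]
The distance terms vanish at $u$, so they add at least $d_t/8$ to the network regret in round $t$.
For the linear terms,
\[
\ip{\bar c_t}{\bar x_t}-\frac1N\sum_m\ip{c_{m,t}}{x_{m,t}}=\frac1{N^2}\sum_{m,n}\ip{c_{m,t}}{x_{n,t}-x_{m,t}}\le\frac{d_t}{16}.
\]
Therefore $\psi(\norm u)\ge\Rnet(u)\ge\ip u{\bar C}-\Rew+\Dis/16$.
Taking $u=0$ proves the second claim.
Optimizing over $u$ gives $\Rew\ge\psi^*(\norm{\bar C})$, which proves the first because $\chi^*=\max(\phi^*,\psi^*)$.
\end{proof}

Next we use signs that are constant on blocks, as is usual in lower bounds with delay~\cite{wo,wan}.
Suppose that the network is $\tau$-separated by $A$ and $B$.
Fix a unit vector $e_1$, and cut the first rounds into $M=\lfloor T/\tau\rfloor$ blocks of length $\tau$.
Given amplitudes $a_b\in[0,2^{-8}]$ and independent uniform signs $\xi_b$, give each agent of $A$ the coin $(N/|A|)\,a_b\xi_be_1$ throughout block $b$.
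All other coins are zero.
All coins have norm at most $1/64$, and $\bar c_t=a_b\xi_be_1$ in block $b$.

\begin{lemma}[Reward requires disagreement]\label{lem:blocks}
Let $D_b$ be the expected disagreement in block $b$.
The expected reward in block $b$ is at most $8a_bD_b$, and $\sum_bD_b\le32\psi(0)$.
\end{lemma}
\begin{proof}
Let $x_A$ and $x_B$ be the mean decisions of the two sets in a round $t$ of block $b$.
The reward in that round is $a_b\xi_b\ip{e_1}{x_A}$.
Since $x_B$ is independent of $\xi_b$, the expected reward is at most $a_b\E\norm{x_A-x_B}$.
Moreover,
\[
d_t\ge\frac{2|A||B|}{N^2}\norm{x_A-x_B}\ge\frac18\norm{x_A-x_B}.
\]
This proves the first claim.
Lemma~\ref{lem:converse} now gives $\frac1{16}\sum_bD_b\le\psi(0)+\frac1{32}\sum_bD_b$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that an algorithm has profiles $(\phi,\psi)$ on a $\tau$-separated network, with $T\ge\tau^2$.
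Let $\chi=\min(\phi,\psi)$.
Then $16\chi$ is admissible, and
\[
P_\tau(2^{13}\chi)\le2^{18}\,\psi(0).
\]
\end{theorem}
\begin{proof}
Write $r=r_\chi$ and $\sigma=\sqrt{\tau T}$. Note that $M\ge\tau$ and $M\ge T/(2\tau)$.

\emph{Step 1: admissibility.}
Give all agents the same coin $\pm e_1/16$, with a fresh uniform sign in each round.
Lemma~\ref{lem:converse} gives $0=\E\,\Rew\ge\E\,\chi^*(|S_T|/16)$.
Since $(16\chi)^*(y)=16\chi^*(y/16)$, the profile $16\chi$ is admissible.
By~\eqref{eq:adm}, $r(s)=0$ for $s<\sqrt T/32$.

\emph{Step 2: one scale.}
Let $0<s\le2^{-10}T$ and take all $a_b=2^{-8}$.
Lemma~\ref{lem:blocks} gives $\E\,\Rew\le\psi(0)$.
The event $\norm{\bar C}\ge2s$ is the event $|S_M|\ge y$, where $y=2^9s/\tau\le M$ and $24y^2/M\le2^{24}s^2/\sigma^2$.
Lemmas~\ref{lem:signs} and~\ref{lem:converse}, together with~\eqref{eq:tail} and $\chi(0)\le\psi(0)$, yield
\begin{equation}\label{eq:onescale}
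s\,r(s)\,e^{-2^{24}s^2/\sigma^2}\le2e^3\psi(0)\le41\psi(0).
\end{equation}
In particular, $r(s)$ is finite.

\emph{Step 3: many scales in one run.}
Let $s_1<\dots<s_J$ be the elements of $2^{\mathbb Z}$ in $[\sqrt T/32,\,2^{-12}\sigma]$.
Put $r_j=r(s_j)$ and $\Sigma^2=\sum_jr_j^2$.
We claim that
\begin{equation}\label{eq:manyscales}
\sigma\Sigma\le2^{14}\psi(0).
\end{equation}
We may assume that $\Sigma>0$. Then $1\le J\le s_J/s_1\le2^{-7}\sqrt\tau\le M/2$.
Define
\[
p_j=\frac{r_j^2}{\Sigma^2}+\mathbf 1\{j=J\},\qquad
m_j=\Bigl\lceil\frac M8\sum_{i\ge j}2^{j-i}p_i\Bigr\rceil,\qquad
\alpha_j=\frac{4s_j}{\tau\sqrt{m_j}}.
\]
Since $\sum_jp_j=2$, we have $\sum_jm_j\le M/2+J\le M$.
Since $m_{j+1}\le2m_j$, we have $\alpha_{j+1}\ge\sqrt2\,\alpha_j$.
Finally, $\tau\sqrt{m_j}\ge\sigma\sqrt{p_j}/4$, which gives $\alpha_J\le16s_J/\sigma\le2^{-8}$.

Run phases $1,\dots,J$ in order, where phase $j$ has $m_j$ blocks of amplitude $\alpha_j$. Any later block has amplitude zero.
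Let $\mathsf D_j$ be the expected disagreement in phase $j$.
By Lemma~\ref{lem:blocks}, $\sum_j\mathsf D_j\le32\psi(0)$.

Fix $j$ and set all coins after phase $j$ to zero.
This does not change $\mathsf D_1,\dots,\mathsf D_j$.
The earlier phases contribute an independent term of mean zero to $\bar C$, so
$\E\norm{\bar C}\ge\alpha_j\tau\,\E|S_{m_j}|\ge2s_j$.
If $r_j>0$, then Lemmas~\ref{lem:converse} and~\ref{lem:blocks} and Jensen's inequality give
\[
r_js_j\le\chi^*(2s_j)\le\E\,\Rew\le8\sum_{i\le j}\alpha_i\mathsf D_i.
\]
The inequality between the outer terms also holds if $r_j=0$.
Divide it by $\alpha_j$, and note that $r_js_j/\alpha_j=r_j\tau\sqrt{m_j}/4\ge\sigma r_j^2/(16\Sigma)$.
Summing over $j$,
\[
\frac{\sigma\Sigma}{16}\le8\sum_i\mathsf D_i\sum_{j\ge i}2^{-(j-i)/2}\le32\sum_i\mathsf D_i\le2^{10}\psi(0).
\]
This is~\eqref{eq:manyscales}.

\emph{Step 4: summation.}
Use~\eqref{eq:manyscales} for $s\le2^{-12}\sigma$ and~\eqref{eq:onescale} for larger $s$.
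With sums over $s\in2^{\mathbb Z}$,
\[
P_\tau(2^{13}\chi)^2=\sigma^2\sum_{s\le2^{-14}T}r(s)^2e^{-2^{26}s^2/\sigma^2}
\le\Bigl(2^{28}+41^2\sum_{s>2^{-12}\sigma}\frac{\sigma^2}{s^2}\Bigr)\psi(0)^2\le2^{36}\psi(0)^2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:robust}
The proof also covers the expected regret of randomized algorithms with integrable decisions, if the losses may depend on the current decisions.
One replaces $\Rew$ and $\Dis$ by their expectations for each fixed coin sequence.
Nonlinear losses are used only to charge for disagreement.
If an algorithm has local profile $\phi$ and $\Dis\le D$ on linear losses, the same four steps give $P_\tau(2^{13}\phi)\le2^{18}\max\{\phi(0),D/32\}$.
\end{remark}

\subsection{Regret analysis of \Ladder}
Let $\mathcal B(Z',Z)=U(Z')-U(Z)-\ip{\nabla U(Z)}{Z'-Z}$ be the Bregman divergence of the potential~\eqref{eq:U}.

\begin{lemma}[Properties of the potential]\label{lem:U}
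The function $U$ is positive and jointly convex, with $U(0,0)\le\delta w$ and $\norm h\le\lambda w$. Moreover:
\begin{enumerate}[(a)]
\item $U(G,\theta)\ge w\bigl(\lambda\norm G-1-2\lambda^2\theta-\ln(1/\delta)\bigr)$.
\item If $\norm c\le\ell$ and $\lambda\ell\le1/2$, then $U(G+c,\theta+\ell^2)\le U(G,\theta)+\ip c{h(G,\theta)}$.
\item $\mathcal B(Z',Z)\ge\norm{h(Z')-h(Z)}^2/(4\lambda^2w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=wf(y)$, where $f(y)=\ln(1+e^y)$, $y=\nu(G)-1-2\lambda^2\theta+\ln\delta$ and $\nu(G)=\sqrt{1+\lambda^2\norm G^2}$.
The function $\nu$ is convex and $\lambda$-Lipschitz, and its gradient is $\lambda^2$-Lipschitz.
Also $0<f'<1$, $0<f''\le1/4$ and $y\le f(y)\le e^y$.
These facts give the first claims and (a).

For (b), let $z=\ip{\nabla\nu(G)}c$, so that $|z|\le\lambda\ell\le1/2$.
The update increases $y$ by at most $z-\frac32\lambda^2\ell^2\le z-z^2\le\ln(1+z)$.
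Then (b) follows from $f(y+\ln(1+z))=f(y)+\ln(1+f'(y)z)\le f(y)+f'(y)z$.

For (c), note that $h=wf'(y)\nabla\nu$ is $2\lambda^2w$-Lipschitz in $G$.
The function $\mathcal B(\cdot,Z)$ is nonnegative, and its gradient in $G$ at $Z'$ is $h(Z')-h(Z)$.
A gradient step in $G$ of size $1/(2\lambda^2w)$ lowers it by at least the right side of (c).
\end{proof}

In the next two lemmas, $\Rew$, $\bar C$ and $\Dis$ refer only to the rounds of the game or stage under discussion, which need not have finished.

\begin{lemma}[One game]\label{lem:game}
Suppose that a game has run for $t\le T$ rounds, in whole blocks.
For a local game with $\lambda\le1/2$,
\[
\Rew\ge-2\delta w,\qquad \norm{\bar C}\le\frac{5+2\ln(1/\delta)}\lambda+2\lambda T+\tau,\qquad \Dis\le9\lambda w\sqrt{\tau t}.
\]
For a consensus game with $\lambda\tau\le1/2$,
\[
\Rew\ge-\delta w,\qquad \norm{\bar C}\le\frac{3+\ln(1/\delta)}\lambda+2\lambda\tau T+\tau,\qquad \Dis=0.
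\]
\end{lemma}
\begin{proof}
Consider one block of a local game with common state $Z$, and let $Z^+$ be the next common state.
Put $\varepsilon_{n,k}=\norm{h(Z_{n,k})-h(Z)}$, so that $\varepsilon_{n,0}=0$.
By the definition of $Z_{n,k}$ and Lemma~\ref{lem:U}(c),
\[
\Bigl(1-\frac1\tau\Bigr)U(\hat Z_{n,k})+\frac1\tau U(Z)-U(Z_{n,k})
=\Bigl(1-\frac1\tau\Bigr)\mathcal B(\hat Z_{n,k},Z_{n,k})+\frac1\tau\mathcal B(Z,Z_{n,k})
\ge\frac{\varepsilon_{n,k}^2}{4\lambda^2w\tau}.
\]
By Lemma~\ref{lem:U}(b), agent $n$ earns at least $U(\hat Z_{n,k})-U(Z_{n,k-1})$ in step $k$.
Its reward over the block is therefore at least
\[
U(Z_{n,\tau})+\frac1\tau\sum_{k=1}^\tau U(\hat Z_{n,k})-2U(Z)+\frac1{4\lambda^2w\tau}\sum_{k=1}^\tau\varepsilon_{n,k}^2.
\]
Summing the identities $Z_{n,k}-Z_{n,k-1}=(c_{n,k},1)+(Z-\hat Z_{n,k})/\tau$ gives
\[
\frac12Z_{n,\tau}+\frac1{2\tau}\sum_{k=1}^\tau\hat Z_{n,k}=Z+\frac12\sum_{k=1}^\tau(c_{n,k},1).
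\]
The right side averages over $n$ to $Z^+$.
By Jensen's inequality, the first two terms of the reward bound average to at least $2U(Z^+)$.
Summing over blocks, we obtain
\begin{equation}\label{eq:gap}
\Rew\ge2U(\bar C/2,\,t/2)-2\delta w+\frac{\mathcal E}{4\lambda^2w\tau}.
\end{equation}
Here $\mathcal E$ is the sum over rounds of the mean squared distance from the bets to the vector $h(Z)$ of their block.
This proves the bound on $\Rew$.

Now apply~\eqref{eq:gap} at the start of the last block played.
The game had not stopped, so its reward was less than $w$.
At that time, therefore, $U\le3w/2$ and $\mathcal E\le12\lambda^2w^2\tau$.
Lemma~\ref{lem:U}(a) bounds the coin sum up to that time, and the last block adds at most $\tau$.
In each round, the disagreement is at most twice the mean distance from the bets to $h(Z)$.
By Cauchy--Schwarz, the disagreement before the last block is at most $2\sqrt{t\mathcal E}\le7\lambda w\sqrt{\tau t}$.
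The last block adds at most $2\lambda w\tau\le2\lambda w\sqrt{\tau t}$.

In a consensus game, Lemma~\ref{lem:U}(b) with $\ell=\tau$ gives $\Rew\ge U(\bar C,\tau t)-\delta w$.
At the start of the last block we have $U\le2w$, and we conclude in the same way.
\end{proof}

\begin{lemma}[One stage]\label{lem:stage}
Let $T\ge\tau^2$. Suppose that a stage with scale $s$ and goal $v$ has run for $t\le T$ rounds, in whole blocks. Then
\[
\Rew\ge-2v\,e^{-96s^2/T},\qquad\norm{\bar C}\le300s,\qquad\Dis\le36\,\frac vs\,e^{-s^2/(2\tau T)}\sqrt{\tau t}.
\]
If the stage is complete, then $\Rew\ge v$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:game} applies to every game of the stage because $s\le T/2$.
Since $s^2/T\ge1/4$, the choice of $I$ gives $1/4\le\lambda_Is\le1$.

Each finished game earns at least its target, and the last target is $v$.
Local game $i\ge1$ loses at most $2\delta_iw_i=w_{i-1}$, and the consensus game loses at most $v'=w_I$.
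Both amounts were earned by the preceding game.
So the reward of the stage can be negative only during the first game, where it is at least $-2\delta_0v$.

We have $\sum_i1/\lambda_i\le8s$ and $\sum_i\lambda_iT\le2s$.
Also $I+1\le2\cdot2^{I/2}\le4s/\sqrt T$, so $(I+1)\tau\le4s$.
Since $5+2\ln8\le10$, the local games move the coin sum by at most
\[
10\cdot8s+\frac{2\ln(1/\delta_0)}{\lambda_0}+4s+4s=280s.
\]
The consensus game occurs only if $s^2\ge\tau T$, and then adds at most $3s+s+2s+\tau\le7s$.

Finally, $\sum_i\lambda_iw_i\le2\lambda_Iv'\le2v'/s$, and $v'\le2v\,e^{-s^2/(2\tau T)}$ in both cases of the definition of $v'$.
Summing the disagreement bounds of Lemma~\ref{lem:game} completes the proof.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\chi$ be admissible and let the network be $\tau$-averaging, with $T\ge\tau^2$.
For all losses and all $u\in\Hil$, \Ladder{} satisfies
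\[
\Rloc(u)\le2^{17}\chi(\norm u),\qquad \Dis\le2^{17}P_\tau(\chi),\qquad \Rnet(u)\le2^{17}\bigl(\chi(\norm u)+P_\tau(\chi)\bigr).
\]
\end{theorem}
\begin{proof}
Pad the last block with zero coins.
Each copy then plays at most $\tau\lceil T/(2\tau)\rceil\le T$ rounds.
Consider one copy.
Let $s_1<\dots<s_J$ be its scales, let $r_i=r_\chi(s_i)$, and let $v_i=1200s_ir_i$ be its goals.
They are finite by~\eqref{eq:adm}.
Let $j$ be the first stage that is incomplete at the end.
If there is none, let $j=J+1$ and $s_{J+1}=2s_J>T/2$.
By Lemma~\ref{lem:stage} and~\eqref{eq:adm}, the totals for this copy satisfy
\[
\norm{\bar C}\le600s_j,\qquad\Rew\ge\sum_{i<j}v_i-41\cdot1200\,\chi(0).
\]

Let $r=\norm u$.
If $j\ge2$ and $\chi(r)\le s_{j-1}r$, then $r\le r_{j-1}$, and so $r\norm{\bar C}\le v_{j-1}$.
Otherwise $s_jr\le2\chi(r)$. For $j=1$, this follows from $s_1<\sqrt T$ and~\eqref{eq:adm}.
In that case $r\norm{\bar C}\le1200\chi(r)$.
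In both cases,
\[
\ip u{\bar C}-\Rew\le42\cdot1200\,\chi(r)\le2^{16}\chi(r).
\]

Let stage $i$ last $t_i$ rounds, so that $\sum_it_i\le T$.
By Lemma~\ref{lem:stage} and Cauchy--Schwarz,
\[
\Dis\le36\cdot1200\sum_ir_i\,e^{-s_i^2/(2\tau T)}\sqrt{\tau t_i}\le2^{16}P_\tau(\chi).
\]
Add the two copies and apply~\eqref{eq:decomp}.
\end{proof}

\subsection{The frontier and its consequences}
\begin{theorem}[Pareto frontier]\label{thm:frontier}
Let the network be $\tau$-separated and $\kappa\tau$-averaging, where $\kappa\ge1$ and $T\ge(\kappa\tau)^2$.
Let $\mathcal F$ be the set of pairs of profiles $(\phi,\psi)$ such that
\[
\phi\ge\chi\quad\text{and}\quad\psi\ge\chi+P_\tau(\chi)\qquad\text{for some admissible }\chi.
\]
There is a universal constant $K$ with the following properties.
\begin{enumerate}[(a)]
\item If some algorithm has profiles $(\phi,\psi)$, then $(K\phi,K\psi)\in\mathcal F$.
\item If $(\phi,\psi)\in\mathcal F$, then some instance of \Ladder{} has profiles $(K\sqrt\kappa\,\phi,K\sqrt\kappa\,\psi)$.
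\end{enumerate}
\end{theorem}
\begin{proof}
Take $K=2^{19}$.
For (a), use $\chi=2^{13}\min(\phi,\psi)$ and Theorem~\ref{thm:lower}.
For (b), let $k\in[\sqrt\kappa,2\sqrt\kappa)$ be a power of two.
A change of variable in~\eqref{eq:price} gives $P_{\kappa\tau}(k\chi)\le\sqrt\kappa\,P_\tau(\chi)$.
Apply Theorem~\ref{thm:upper} to $k\chi$ with delay $\kappa\tau$.
\end{proof}

When $\kappa=\mathcal O(1)$, every algorithm is thus matched by an instance of \Ladder, up to a constant factor, in both regrets and at all comparator norms at once.

\begin{corollary}[Threshold for coin-betting guarantees]\label{cor:threshold}
Let $a\ge24$ and $T\ge\tau^2$.
\begin{enumerate}[(a)]
\item On a $\tau$-separated network with $\tau\ge2^{28}a$, every algorithm with local profile $\phi_a$ has, in the worst case,
\[
\Rnet(0)\ge2^{-17}\epsilon\exp(2^{-24}T/a).
\]
\item On a $\tau$-averaging network with $\tau\le a/2$, \Ladder{} has local and network profiles $\mathcal O(\phi_a)$.
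\end{enumerate}
\end{corollary}
\begin{proof}
For (a), let $\psi(0)$ be the supremum of $\Rnet(0)$, which we may assume finite, and let $\psi=\infty$ elsewhere.
Put $s=2^{-10}T$, $X=2^{-22}T/a\ge64$ and $r=(\epsilon/T)\sqrt{e^X-1}$.
Then $sr\ge2^{-11}\epsilon e^{X/2}\ge2\epsilon$ and $\phi_a(r)=\epsilon+sr/2\le sr$.
So the reach of $\min(\phi_a,\psi)$ at $s$ is at least $r$.
Since $2^{24}s^2/(\tau T)\le X/4$, inequality~\eqref{eq:onescale} gives $41\psi(0)\ge2^{-11}\epsilon e^{X/4}$.

For (b), we have $r_{\phi_a}(s)\le(\epsilon/T)e^{s^2/(2aT)}$, and the reach vanishes for $s<\sqrt T/2$.
Hence $P_\tau(\phi_a)^2=\mathcal O(\epsilon^2\tau\ln(e\tau)/T)=\mathcal O(\epsilon^2)$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{remark}
The local bound stated for DECO in~\cite{oj} implies profile $\phi_{24}$.
So, for any constant number $q$ of exchanges per round, there is a fixed cycle with $\mathcal O(q)$ agents on which no algorithm combines that bound with subexponential network regret.
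Constant communication does suffice if the local bound is inflated by a factor of order $\sqrt\tau$, as one expects from delayed-feedback results~\cite{hoeven}.
Part (a) shows that this inflation is necessary.
\end{remark}

\begin{corollary}[Frontier on the unit ball]\label{cor:ball}
Let $T\ge\tau^2$ and $\sqrt T\le R\le\sqrt{\tau T}$, and consider comparators with $\norm u\le1$.
On a $\tau$-separated network, local regret at most $R$ forces worst-case network regret
\[
\Omega\Bigl(\sqrt{\tau T\ln(e\tau T/R^2)}\Bigr).
\]
On a $\tau$-averaging network, this order is attained with local regret $\mathcal O(R)$.
\end{corollary}
\begin{proof}
Let $\chi_R$ equal $R$ on $[0,1]$ and $\infty$ beyond.
It is admissible because $\chi_R^*(y)=y-R$, and its reach is $\mathbf 1\{s\ge R\}$.
Thus $P_\tau(\chi_R)^2=\mathcal O(\tau T\ln(e\tau T/R^2))$, with a matching lower bound when $R\le\sqrt{\tau T}/4$.
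Theorem~\ref{thm:upper} gives the second claim.

For the first, let $R'$ be the worst-case network regret and let $R''=2^{13}\min(R,R')$.
Theorem~\ref{thm:lower} gives $2^{18}R'\ge P_\tau(\chi_{R''})$, which suffices if $R''\le\sqrt{\tau T}/4$.
Otherwise both $R$ and $R'$ exceed $2^{-15}\sqrt{\tau T}$, and the claim is immediate.
\end{proof}

\begin{remark}
For the second and third rows of Table~\ref{tab}, put $z=s/\sqrt T$.
For large $z$, the reach is $\Theta(z^{1/(p-1)})$ and $\exp(\Theta(z^{1/\alpha}))$, respectively.
The sum in~\eqref{eq:price} is then governed by its terms at $z\asymp\sqrt\tau$ and $z\asymp\tau^{\alpha/(2\alpha-1)}$.
Since $S_T$ is sub-Gaussian, both profiles become admissible after multiplication by a constant depending on $p$ or $\alpha$.
\end{remark}

\subsection{Regret analysis of \Ratio}
For a state $Z=(G,Y)$ with $Y>\norm G$, let $Q(Z)=Y^2-\norm G^2$.
Here the Jensen gap of $\ln Q$ measures the disagreement.

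\begin{lemma}[Gain from averaging]\label{lem:cone}
Let $Z=(G,Y)=\sum_mp_mZ_m$ be a convex combination of such states. Put $x_m=G_m/Y_m$ and $x=G/Y$. Then
\[
\ln Q(Z)-\sum_mp_m\ln Q(Z_m)\ge\frac12\sum_mp_m\norm{x_m-x}^2.
\]
\end{lemma}
\begin{proof}
Let $b_m=Y_mY-\ip{G_m}G>0$. Then $Q(Z)=\sum_mp_mb_m$, so $\ln Q(Z)\ge\sum_mp_m\ln b_m$.
The left side is therefore at least
\[
\sum_mp_m\ln\frac{b_m^2}{Q(Z)Q(Z_m)}=2\sum_mp_m\ln\frac{1-\ip{x_m}x}{\zeta_m},\qquad \zeta_m=\sqrt{(1-\norm{x_m}^2)(1-\norm x^2)}\le1.
\]
Put $z_m=\norm{x_m-x}^2/2\le2$.
The inequality of arithmetic and geometric means gives $1-\ip{x_m}x\ge\zeta_m+z_m\ge\zeta_m(1+z_m)$.
Finally, $2\ln(1+z)\ge z$ on $[0,2]$.
\end{proof}

\begin{theorem}[Unknown time-varying networks]\label{thm:ratio}
For any doubly stochastic matrices $W_t$, \Ratio{} plays in the unit ball, and $\Rloc(u)\le2\sqrt T$ for all $T$ and all $\norm u\le1$.
If in addition $\norm{W_t-\frac1N\mathbf 1\mathbf 1^\top}_2\le\rho<1$ for all $t$, then
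\[
\Rnet(u)\le2\sqrt T+7\sqrt{\frac T{1-\rho}\ln\frac{20}{1-\rho}}.
\]
\end{theorem}
\begin{proof}
Consider one local update in~\eqref{eq:ratio}, from a state with $Y\ge1$ and $Y>\norm G$.
The wealth increment $\eta=\ip cx+1/Y$ satisfies $|\eta|\le2$, $Y+\eta\ge1$ and
\begin{equation}\label{eq:eta}
Y\eta=\ip cG+1.
\end{equation}
So the update raises $Q$ by $2+\eta^2-\norm c^2\ge1$.
The set $\{Y\ge\sqrt{\norm G^2+t+1}\}$ is convex, and by induction it contains every state $Z_{n,t}=(G_{n,t},Y_{n,t})$.
In particular, $\norm{x_{n,t}}<1$.
Gossip preserves averages, so
\[
\norm{\bar C}=\norm{\bar G_T}\le\bar Y_T\le1+\Rew+\sum_{t=1}^Tt^{-1/2}\le\Rew+2\sqrt T.
\]
This proves the local bound.

Let $\tau=1/(1-\rho)$ and $\Lambda_t=\frac1N\sum_n\ln Q(Z_{n,t})$.
We first show that
\begin{equation}\label{eq:sandwich}
\ln(t+1)\le\Lambda_t\le\ln\bigl(10\tau(t+1)\bigr).
\end{equation}
The lower bound was just proved.
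Each gossip step contracts root-mean-square deviations from the mean by a factor $\rho$.
These deviations are therefore at most $\rho/(1-\rho)=\tau-1$ for $G$, and at most $2(\tau-1)$ for $Y$.
Dropping time indices, \eqref{eq:eta} gives
\[
\bar Y\bar\eta-\ip{\bar c}{\bar G}=1+\frac1N\sum_n\Bigl((\bar Y-Y_n)\eta_n+\ip{c_n}{G_n-\bar G}\Bigr)\le1+5(\tau-1).
\]
Hence $Q(\bar Z)$ grows by at most $2+10(\tau-1)+\bar\eta^2\le10\tau$ per round.
Lemma~\ref{lem:cone} gives $\Lambda_t\le\ln Q(\bar Z_t)$, which proves~\eqref{eq:sandwich}.

Next, let $y_n=x_{n,t+1}-\bar x_{t+1}$, and let $\hat x_m=\hat G_{m,t}/\hat Y_{m,t}$.
Local updates increase $Q$, so Lemma~\ref{lem:cone}, applied at each agent, yields
\begin{align*}
2N(\Lambda_t-\Lambda_{t-1})&\ge\sum_{n,m}(W_t)_{nm}\norm{\hat x_m-x_{n,t+1}}^2\\
&\ge\sum_n\norm{y_n}^2-\sum_m\Bigl\lVert\sum_n(W_t)_{nm}y_n\Bigr\rVert^2\ge(1-\rho^2)\sum_n\norm{y_n}^2.
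\end{align*}
The second step minimizes over each $\hat x_m$, and the third uses $\sum_ny_n=0$.
Since $d_{t+1}^2\le\frac2N\sum_n\norm{y_n}^2$, we obtain $d_{t+1}^2\le4\tau(\Lambda_t-\Lambda_{t-1})$.

By~\eqref{eq:sandwich}, the sum of $d_t^2$ over $2^k<t\le\min(2^{k+1},T)$ is at most $4\tau\ln(20\tau)$.
As $d_1=0$, Cauchy--Schwarz gives
\[
\Dis\le2\sqrt{\tau\ln(20\tau)}\sum_{k\ge0:\ 2^k<T}2^{k/2}\le7\sqrt{\tau T\ln(20\tau)}.
\]
Now apply~\eqref{eq:decomp}.
\end{proof}

\begin{remark}
This bound is optimal over time-varying networks, including its logarithm.
Use the rotating stars of Kovalev et al.~\cite{kovalev}, with $N$ divisible by $4$ and one exchange per round.
Fix disjoint sets $A$ and $B$ of $N/4$ agents, and let the other $N/2$ agents take turns as the center.
With Laplacians $L_t$ and $W_t=I-L_t/N$, we have $\rho=1-1/N$.
For $N/2$ consecutive exchanges, new information from $A$ reaches only the successive centers, so the network is $(N/2)$-separated.
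By Corollary~\ref{cor:ball}, for large $N$ and $T\ge N^2$, local regret $\mathcal O(\sqrt T)$ forces network regret $\Omega(\sqrt{NT\ln N})$.
\end{remark}

\subsection{DECO needs a linear gossip schedule}
Corollary~\ref{cor:threshold} leaves room for a constant number of gossip steps that depends on the graph.
We exclude this for DECO with the KT potential
\[
F_t(x)=\frac{\epsilon\,2^t}{\pi\,t!}\,\Gamma\Bigl(\frac{t+1+x}2\Bigr)\Gamma\Bigl(\frac{t+1-x}2\Bigr).
\]
DECO plays $x_{n,t}=G_{n,t-1}V_{n,t-1}/t$, where $G$ accumulates the coins.
In variant i, $V$ is the wealth, which starts at $\epsilon$ and accumulates the rewards.
In variant ii, $V_{n,t}=F_t(\norm{G_{n,t}})$.
After round $t$, the vector $G$ (and the wealth, in variant i) is gossiped $q(t)$ times~\cite{oj}.

\begin{theorem}[Two agents]\label{thm:deco}
Let $N=2$ and $\Hil=\mathbb R^2$, and let the gossip matrix have second eigenvalue $\rho\in(0,1)$.
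For either variant and every $k\ge3$, there are losses with
\[
R_{2k}^{\mathrm{net}}(0)=\Omega\bigl(\epsilon\,2^k\rho^{2q(k-1)}/k^6\bigr).
\]
Hence polynomial network regret requires $\liminf_tq(t)/t\ge\ln2/(2\ln(1/\rho))$.
\end{theorem}
\begin{proof}
Let $0\le\omega\le k^{-2}$, $\eta=1-\cos\omega$ and $\mu=\rho^{q(k-1)}$.
Both agents receive the coin $(1,0)$ in rounds $t\le k$ and $(-1,0)$ in rounds $k<t\le2k$.
The only exception is round $k-1$, where they receive $(\cos\omega,\pm\sin\omega)$.
Their states are mirror images, so they share one value $V_t$.
With $\gamma_t=\min(t,2k-t)$, for $t\ge k-1$ we have
\[
G_{n,t}=(\gamma_t-\eta,\pm y_t),\qquad 0\le y_t\le\sin\omega,\qquad y_{k-1}=\mu\sin\omega.
\]

First let $\omega=0$.
The identity $F_t(x\pm1)=(1\pm x/t)F_{t-1}(x)$ shows that $V_t=F_t(\gamma_t)\le\epsilon2^k$ in both variants, and that $\Rew=F_{2k}(0)-\epsilon\le0$.

For general $\omega$, we have $V_t=F_t(\gamma_t)(1+\mathcal O(k\omega^2))$ for $t<2k$.
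In variant i, this holds because each wealth factor $1+\ip{c_{n,t}}{G_{n,t-1}}/t$ changes by a relative amount of at most $\eta$.
In variant ii, it holds because $\norm{G_{n,t}}\in[\gamma_t-\eta,\gamma_t]$, and $0\le(\ln F_t)'\le\sum_{i=1}^t1/(2i-1)\le t$ on $[0,t]$.
The reward of each round thus changes by a relative amount $\mathcal O(k\omega^2)$.
Therefore $\Rew\le K_1k^2\omega^2\epsilon2^k$ for a universal constant $K_1\ge1$.

Write the bets of round $k$ as $(p,\pm z)$, where $0\le z\le p$.
Since $F_t(t)=\epsilon2^{-t}\binom{2t}t\ge\epsilon2^t/(2\sqrt t)$, we have $z\ge\mu\omega\epsilon2^k/(K_2k^2)$ for a universal constant $K_2\ge1$.
Use linear losses in every other round. In round $k$, use
\[
l_\pm(x)=\max\{-x^{(1)},\ z-p\mp x^{(2)}\}.
\]
This loss vanishes at $0$.
It equals $-p$ at the agent's own bet, where $(-1,0)$ is a subgradient, and $2z-p$ at the other bet.
In every other round, either the two losses or the two bets coincide.
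Hence $R_{2k}^{\mathrm{net}}(0)=z-\Rew$.
Choosing $\omega=\mu/(2K_1K_2k^4)$ proves the theorem.
\end{proof}

\begin{remark}
The schedule in~\cite[Theorem 4]{oj} has slope $2\ln2/\ln(1/\rho)$. On this network it is therefore within a factor of four of what is necessary.
\end{remark}

\section{Operational Details}\label{sec:op}
Both algorithms exchange one vector and one scalar per message, and each agent stores $\mathcal O(1)$ vectors.
\Ratio{} uses one gossip step per round and works with locally computed Metropolis weights.
\Ladder{} sends one message in each direction of each tree edge per block.
All of its stopping decisions depend on exact averages, so the agents change games together without further signaling.

To play in a closed convex set $\mathcal X$, each agent can apply the reduction of Cutkosky and Orabona~\cite{co}.
It plays the projection of its bet onto $\mathcal X$ and observes a subgradient $g$ there.
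It then passes to the algorithm a subgradient of $\frac12(\ip g\cdot+\norm g\,\dist(\cdot,\mathcal X))$ at the unprojected bet.
This at most doubles the local regret bound for $u\in\mathcal X$, and projection cannot increase the disagreement.

The constants in Theorems~\ref{thm:lower} and~\ref{thm:upper} were chosen for short proofs and are large.
\Ladder{} serves to establish the frontier, while \Ratio{} has small constants and can be run as written.
We report no experiments.

\section{Conclusion}\label{sec:concl}
We characterized which bounds on local and network regret can hold together.
The decomposition into local regret and disagreement used in~\cite{oj} loses only a constant factor in the worst case, and the disagreement that a local bound forces is given by~\eqref{eq:price}.
Topology-free local regret costs a factor $\sqrt{\ln\tau}$ when the comparator's radius is known, and an amount exponential in $T$ when the guarantee is that of coin-betting.

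The characterization assumes a known horizon that is at least the square of the delay, and subgradient feedback.
It is tight when two constant fractions of the agents lie at a distance comparable to the diameter.
Shorter horizons, other graphs and richer feedback remain open.
It is also open whether a rule that knows nothing about the network, like \Ratio, can attain the frontier for general profiles.

\end{document}
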